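\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\w}{{\bf w}}
\newcommand{\g}{{\bf g}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\1}{{\bf 1}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Partial support recovery in random linear systems -- equivalence with exact recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

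The standard $\ell_1$ needs about $2k\log(n/k)$ Gaussian equations to recover a $k$-sparse vector in $\mR^n$. Stojnic proposed to do better by first finding a part of the support, and asked how good such a partial answer has to be. We answer this question to leading order as $k/n\to0$, for arbitrary algorithms and arbitrary dependence of the partial answer on the system matrix. Suppose that an algorithm uses $m$ equations and returns $\ell\geq k$ locations, and that each nonzero location is among them with probability at least $\eta$, which may be as small as a power of $k/n$. We turn it, with polynomial overhead, into an exact decoder that uses
\[
\Big(\sqrt{m}+\sqrt{2k\log(1/\eta)}\Big)^2+2k\log(\ell/k)
\]
equations to leading order. This leads to an explicit surface in the space of partial support recovery problems. Every problem on one side of it can be solved in polynomial time. Some problem on the other side can be solved in polynomial time if and only if the constant $2$ of the $\ell_1$ can be lowered. We also show, without any hardness assumption, that polynomial time recovery has a sharp phase transition, and that for noisy binary signals it is all-or-nothing. The main tool is a finite dimensional reverse hypercontractive inequality, with optimal exponents, for randomly mixing the equations of a Gaussian system.

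\vspace*{0.25in} \noindent {\bf Index Terms: Partial support recovery; partial $\ell_1$; linear systems of equations; reverse hypercontractivity; all-or-nothing phenomenon}.

\section{Introduction}
\label{sec:intro}

This paper concerns under-determined linear systems with sparse solutions. Let $\x\in\mR^n$ be a fixed vector whose support $S=\supp(\x)$ has $k$ elements. Let $A$ be an $m\times n$ matrix with i.i.d.\ standard normal entries, which we call a Gaussian matrix. The task is to find $\x$ from $A$, $k$, and
\begin{equation}
\y=A\x. \label{eq:system}
\end{equation}
The benchmark among efficient methods is the standard $\ell_1$,
\begin{equation}
\min\ \|\z\|_1\quad\mbox{subject to}\quad A\z=\y. \label{eq:l1}
\end{equation}
Its phase transition is known exactly \cite{DT,StoVar,ALMT}. Put
\[
L=\log(n/k).
\]
For large $L$ the transition lies at $m=(2+o(1))kL$. Without a limit on computation, $2k$ equations are enough. As far as we know, no polynomial time algorithm lowers the constant $2$ for general real amplitudes. There is evidence that none does \cite{GZ,FP}, but no proof.

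\subsection{Partial support recovery -- definitions}
\label{sec:defs}

Given an estimate $\kappa$ of $S$, one can leave the locations in $\kappa$ unpenalized:
\begin{equation}
\min\ \sum_{i\notin\kappa}|\z_i|\quad\mbox{subject to}\quad A\z=\y. \label{eq:hp}
\end{equation}
This program is due to Vaswani and Lu \cite{VL}. Stojnic calls it the partial $\ell_1$ when $\kappa\subset S$ and the hidden partial $\ell_1$ otherwise. He found its phase transition in \cite{StoTow} and its exact finite dimensional error probability in \cite{StoFin}. If $|\kappa|=k$ and $|\kappa\cap S|=\eta k$, then (\ref{eq:hp}) needs $(2(1-\eta)+o(1))kL$ equations. Both papers suggest that the problem of outperforming (\ref{eq:l1}) can therefore be traded for a problem of partial support recovery. Their aim is to say which partial problem one would have to solve.

These calculations take $\kappa$ to be independent of $A$. A set computed from $(A,\y)$ is not, and \cite[Section 4]{StoTow} already cautions against carefully selected sets. One can restore independence by running (\ref{eq:hp}) on new equations, but then the costs of the two stages add up. Bounds based on restricted isometry \cite{VL,FMSY} allow any dependence, but they do not give sharp constants, and they show a gain when more than half of $\kappa$ is correct. The two-step analysis in \cite{KXAH} treats one particular estimate, under conditions on the amplitudes. None of these approaches gains anything to leading order from an estimate that holds a vanishing fraction of $S$.

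We allow any estimate. A \emph{support estimator} is a measurable, possibly randomized, map from $(A,\y)$ to a set $\kappa\subset\{1,\dots,n\}$. Let $c,\gamma>0$ and $\lambda,\theta\in(0,1]$. We say that the estimator has \emph{profile} $(c,\gamma,\lambda,\theta)$ at $\x$ if
\begin{equation}
m=\lceil ckL\rceil,\qquad |\kappa|\leq ne^{-\lambda L}\ \mbox{ always},\qquad P(i\in\kappa)\geq e^{-\gamma L}\ \mbox{ for at least $\theta k$ locations } i\in S. \label{eq:profile}
\end{equation}
The probability is over $A$ and the estimator's own randomness. The value $\lambda=1$ means $|\kappa|\leq k$. The last requirement is weak, since $e^{-\gamma L}=(k/n)^{\gamma}$ tends to zero.

As an example, let all nonzero entries of $\x$ have the same magnitude, and consider the inner products of the columns of $A$ with $\y/\|\y\|_2$. They are standard normal off $S$, and on $S$ they are shifted by about $\pm\sqrt{cL}$. Thresholding them at $\sqrt{2\lambda L}$ gives, to leading order, the parameters on the surface
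\begin{equation}
\sqrt{c}+\sqrt{2\gamma}=\sqrt{2\lambda}. \label{eq:surface}
\end{equation}
We prove that this surface is the answer to Stojnic's question.

\begin{itemize}
\item An estimator with profile $(c,\gamma,\lambda,1)$ at $\x$ yields exact recovery of $\x$ from $\lceil CkL\rceil$ equations for every $C>(\sqrt c+\sqrt{2\gamma})^2+2(1-\lambda)$. Theorem \ref{thm:main} gives the formula for every $\theta$.
\item All triples with $\sqrt{c}+\sqrt{2\gamma}>\sqrt{2\lambda}$ can be attained in polynomial time for general amplitudes. The constant $2$ can be lowered in polynomial time if and only if some triple with $\sqrt{c}+\sqrt{2\gamma}<\sqrt{2\lambda}$ can be attained, with any $\theta>0$ (Theorem \ref{thm:equiv}).
\item An inverse polynomial probability of exact recovery can be raised to nearly one by using $1+\epsilon$ times as many equations (Theorem \ref{thm:amp}). This also holds when $k$ is proportional to $n$.
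\item For noisy binary signals, any nontrivial mean squared error can be made arbitrarily small at nearly the same number of equations (Theorem \ref{thm:aon}). For estimators of unlimited running time, such an all-or-nothing phenomenon was found by Reeves, Xu, and Zadik \cite{RXZ}. Here it is shown for efficient ones.
\end{itemize}
These statements are unconditional. We do not decide whether the constant $2$ can be lowered. If it cannot, then (\ref{eq:surface}) is the exact limit of efficient partial support recovery at every sample size below the $\ell_1$ threshold.

\subsection{Random mixing -- definitions}
\label{sec:mixdefs}

Repeating a weak estimator on independent systems would multiply the number of equations by about $1/\eta$. Instead, we take a single Gaussian system $(A,\y)$ with $M>m$ equations and form many smaller systems from it. Let $U$ consist of the first $m$ rows of a Haar distributed $M\times M$ orthogonal matrix. We call $(UA,U\y)$ a \emph{random mixture}. It is a Gaussian system with $m$ equations and the same solution $\x$. We run the estimator on many independent mixtures and take the union of its outputs.

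For this to work, an event of small probability $\eta$ must still occur among the mixtures of almost every fixed $A$. We show that it does so with frequency at least about $\eta^{M/(M-m)}$, whatever the event is. Selecting $m$ of the $M$ rows does not have this property. For instance, the event that some row falls in a given set of measure $\eta/m$ has probability about $\eta$. Yet with probability at least $1-\eta M/m$ it occurs for no selection at all.

Resampling the data and combining the outputs is the idea of stability selection \cite{MB}. Amplifying the success probability by random self-reductions is familiar for other planted problems, see \cite{HS}. Our inequality has the form of Borell's reverse hypercontractivity \cite{Borell}, in the two-set version of \cite{MORSS}. Those results concern the addition of independent noise, which would destroy the exact relation (\ref{eq:system}). A mixture adds no noise, and its rows stay in the row space of $A$. Our proof reveals the rows one at a time. Each step uses a chaos expansion modeled on the sampling theorem of Klartag and Regev \cite{KR}. Following a conditional probability while variables are revealed is also the theme of the ``it ain't over till it's over'' theorems \cite{MOO,EWW}. The last stage of our decoder is a variant of iterative hard thresholding \cite{BD} with geometrically decreasing thresholds, as in \cite{Ndaoud}.

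Section \ref{sec:mix} proves the mixing inequality. Section \ref{sec:exact} treats exact recovery, and Section \ref{sec:noise} treats noisy systems. Logarithms are natural. Running times count operations on real numbers and draws of standard normal variables.

\section{Random mixing -- finite dimensional analysis}
\label{sec:mix}

Call a function or a set of $N\times n$ matrices \emph{invariant} if it is unchanged under $A\mapsto OA$ for every $N\times N$ orthogonal $O$. All functions and sets are Borel. For functions, $\|\cdot\|_p$ denotes the norm in $L^p$ of the standard Gaussian measure. Nothing in Sections \ref{sec:one} and \ref{sec:many} depends on $n$.

We recall two facts about a function $\psi$ in the $d$-th Wiener chaos, that is, in the span of the Hermite polynomials of total degree $d$ (see \cite{Janson}). If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, and $p\geq2$, then
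\begin{equation}
\mE\,\psi(X)\psi(X')=\varrho^d\|\psi\|_2^2,\qquad \|\psi\|_p\leq(p-1)^{d/2}\|\psi\|_2. \label{eq:chaos}
\end{equation}

\subsection{Revealing one row}
\label{sec:one}

Let $A$ be an $N\times n$ Gaussian matrix with first row $\ba_1$. Let $g$ be invariant, with $0\leq g\leq e^{\Lambda}$ and $\mE g(A)=1$. Set $\varphi(\ba)=\mE[g(A)\mid \ba_1=\ba]$. We need two ways of saying that $\varphi$ is close to $1$.

First, relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. By invariance, all $N$ row marginals of the density $g$ equal $\varphi$. Hence
\begin{equation}
\mE\,\varphi\log\varphi\leq\frac{1}{N}\,\mE\, g\log g\leq\frac{\Lambda}{N}. \label{eq:entropy}
\end{equation}

Second, we bound the lower tail of $\varphi$. Let $g_d$ and $\varphi_d$ be the components of $g$ and $\varphi$ in the $d$-th chaos. Let $\bu,\bu'$ be independent and uniform on the unit sphere of $\mR^N$, and put $\mu_d=\mE(\bu^T\bu')^d$. This moment vanishes for odd $d$. Along even $d\geq2$ it is nonincreasing, and
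\[
\mu_d=\frac{(d-1)!!}{N(N+2)\cdots(N+d-2)}\leq(d/N)^{d/2}.
\]
The function $\Psi(A)=\mE_{\bu}\varphi_d(A^T\bu)$ lies in the $d$-th chaos, and (\ref{eq:chaos}) gives $\|\Psi\|_2^2=\mu_d\|\varphi_d\|_2^2$. By invariance, $\mE\, g\Psi=\mE\, g(A)\varphi_d(\ba_1)=\|\varphi_d\|_2^2$. The Cauchy--Schwarz inequality now yields
\begin{equation}
\|\varphi_d\|_2\leq\sqrt{\mu_d}\,\|g_d\|_2. \label{eq:radon}
\end{equation}

Assume that $N\geq e^{12}$, and let $D$ be an even integer with $\max\{4,\Lambda\}\leq D\leq N^{1/6}$. We have $\|g\|_{1+1/D}\leq e^{\Lambda/(D+1)}\leq e$. H\"older's inequality and (\ref{eq:chaos}) give
\[
\|g_d\|_2^2=\mE\, gg_d\leq e\|g_d\|_{D+1}\leq eD^{d/2}\|g_d\|_2,
\]
so $\|g_d\|_2\leq eD^{d/2}$. Put $\omega=D^{5/2}/\sqrt N$, which is at most $N^{-1/12}\leq1/2$. For even $d$ with $2\leq d\leq D$, (\ref{eq:chaos}) and (\ref{eq:radon}) give
\[
\|\varphi_d\|_D\leq D^{d/2}\,(D/N)^{d/4}\,eD^{d/2}=e\,\omega^{d/2}.
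\]
Thus $\|\sum_{1\leq d\leq D}\varphi_d\|_D\leq2e\omega$. By Markov's inequality, this sum exceeds $2e^2\omega$ in absolute value with probability at most $e^{-D}$. For the higher degrees, (\ref{eq:radon}) gives
\[
\Big\|\sum_{d>D}\varphi_d\Big\|_2^2\leq\mu_D\|g\|_2^2\leq N^{-5D/12}e^{D}.
\]
Since $\omega^2\geq 1/N$, this part exceeds $\omega$ in absolute value with probability at most $N^{1-5D/12}e^D\leq N^{-D/6}e^D\leq e^{-D}$. As $\varphi_0=1$ and $2e^2+1<16$, we obtain
\begin{equation}
P(\varphi<1-\zeta)\leq2e^{-D}\qquad\mbox{whenever}\quad \zeta\geq16D^{5/2}/\sqrt N. \label{eq:tail}
\end{equation}

Outside this rare event, the entropy controls negative moments. For $q>0$, $0<\zeta<1$, and $t\geq1-\zeta$,
\[
t^{-q}\leq1-q(t-1)+\frac{q(q+1)}{(1-\zeta)^{q+1}}\,(t\log t-t+1).
\]
Indeed, the two sides have the same value and derivative at $t=1$, and on $[1-\zeta,\infty)$ the second derivative of the right side is at least that of the left. The right side is also nonnegative on $[0,1]$. We substitute $t=\varphi$ and use $\mE\varphi=1$ and (\ref{eq:entropy}) to get
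\begin{equation}
\mE\big[\varphi^{-q}\1_{\{\varphi\geq1-\zeta\}}\big]\leq\exp\left(\frac{q(q+1)}{(1-\zeta)^{q+1}}\cdot\frac{\Lambda}{N}\right). \label{eq:negmom}
\end{equation}

\subsection{Revealing $m$ rows}
\label{sec:many}

Now let $A$ be an $M\times n$ Gaussian matrix, and write $A_{1:j}$ for its first $j$ rows. Let $1\leq m<M$. Take an invariant set $B$ with $P(A\in B)=\delta$, and a function $f:\mR^{m\times n}\to[0,1]$ with $\mE f(A_{1:m})\geq\eta$. Let $q\geq1$ be a free parameter, and assume that
\begin{equation}
\max\{\Delta,\ q,\ \log(1/\eta),\ \log(1/\delta)\}\leq Q,\qquad\mbox{where}\quad \Delta=\frac{M}{M-m},\quad Q=M^{1/40}. \label{eq:range}
\end{equation}
In this subsection $M$ is larger than an absolute constant, and the constants in $O(\cdot)$ are absolute.

Put $h_j=P(A\in B\mid A_{1:j})$, so that $h_0=\delta$. Fix $j<m$ and the first $j$ rows, and suppose that $h_j>0$. The corresponding section of $B$ is an invariant set of matrices with $N=M-j\geq Q^{39}$ rows. Its indicator divided by $h_j$ is a function $g$ as in Section \ref{sec:one}, with
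\[
\Lambda=\log(1/h_j),\qquad \varphi=h_{j+1}/h_j.
\]
Choose
\[
D=2\lceil4Q^3\rceil,\qquad \zeta=16D^{5/2}Q^{-39/2}=O(Q^{-12}).
\]
Then (\ref{eq:tail}) applies whenever $h_j\geq e^{-D}$.

We will follow a negative power of $h_j$ whose exponent decreases with $j$. For $0\leq j\leq m$ set
\[
w_j=\frac{q}{1+q}\cdot\frac{M-j}{M},\qquad q_j=\frac{w_j}{1-w_j}.
\]
Then $q=q_0\geq q_j\geq q_m\geq w_m\geq1/(2Q)$. With $N=M-j$ we have $w_j-w_{j+1}=w_{j+1}/(N-1)$, and therefore
\begin{equation}
q_j-q_{j+1}=\frac{w_j-w_{j+1}}{(1-w_j)(1-w_{j+1})}\geq\frac{w_{j+1}}{N(1-w_{j+1})^2}=\frac{q_{j+1}(q_{j+1}+1)}{N}. \label{eq:qstep}
\end{equation}
Let $E_0$ be the sure event, and define
\[
E_{j+1}=E_j\cap\{h_j\geq e^{-D}\}\cap\{h_{j+1}\geq(1-\zeta)h_j\}.
\]
On $E_j$ we have $h_j>0$. Let $Z_j=h_j^{-q_j}$ on $E_j$, and let $Z_j=0$ elsewhere. Note that $(1-\zeta)^{-q_{j+1}-1}=1+O(Q\zeta)$. On the event $E_j\cap\{h_j\geq e^{-D}\}$, (\ref{eq:negmom}) and (\ref{eq:qstep}) give
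\[
\mE[Z_{j+1}\mid A_{1:j}]\leq h_j^{-q_{j+1}}\exp\left((1+O(Q\zeta))\frac{q_{j+1}(q_{j+1}+1)}{N}\log\frac1{h_j}\right)\leq Z_j\exp\left(O\Big(\frac{Q^3\zeta D}{N}\Big)\right).
\]
Off that event $Z_{j+1}=0$. Since $m/N\leq Q$, there is a number $\nu\geq0$ with $m\nu=O(Q^{-5})$ such that $e^{-j\nu}Z_j$ is a nonnegative supermartingale. In particular,
\begin{equation}
\mE Z_m\leq e^{m\nu}\delta^{-q}. \label{eq:Zm}
\end{equation}

The event $E_m$ can fail in two ways. The first is that $E_j$ holds and $h_j<e^{-D}$ for some $j<m$. Then $Z_j\geq e^{D/(2Q)}\geq e^{4Q^2}$. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{m\nu}\delta^{-q}e^{-4Q^2}\leq2e^{-3Q^2}$. The second is that $h_j\geq e^{-D}$ and $h_{j+1}<(1-\zeta)h_j$ for some $j<m$. By (\ref{eq:tail}), this has probability at most $2Me^{-D}$. Together, $P(E_m^c)\leq e^{-2Q^2}\leq\eta e^{-Q^2}$.

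Write $f$ for $f(A_{1:m})$. Since $w_m=q_m(1-w_m)$, H\"older's inequality gives
\[
\eta(1-e^{-Q^2})\leq\mE[f\1_{E_m}]=\mE\big[(fh_m)^{w_m}(fZ_m)^{1-w_m}\big]\leq(\mE fh_m)^{w_m}(\mE Z_m)^{1-w_m}.
\]
We solve for $\mE fh_m$ and insert (\ref{eq:Zm}). Both $1/w_m$ and $1/q_m$ are at most $2Q$, so
\begin{equation}
\mE fh_m\geq(1-e^{-Q^2})^{2Q}e^{-2Qm\nu}\,\eta^{1/w_m}\delta^{q/q_m}\geq\tfrac12\,\eta^{1/w_m}\delta^{q/q_m}. \label{eq:final}
\end{equation}
The exponents are $1/w_m=(1+1/q)\Delta$ and $q/q_m=1+(1+q)(\Delta-1)$. We have arrived at the following theorem.

\begin{theorem}[Reverse hypercontractivity of random mixing]
\label{thm:mix}
There is an absolute constant $M_0$ with the following property. Let $M\geq M_0$, $1\leq m<M$, $\eta,\delta\in(0,1]$, and $q\geq1$ satisfy (\ref{eq:range}), and set
\begin{equation}
t=\tfrac12\,\eta^{(1+1/q)\Delta}\,\delta^{(1+q)(\Delta-1)}. \label{eq:t}
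\end{equation}
Let $A$ be an $M\times n$ Gaussian matrix, with $n$ arbitrary, and let $f:\mR^{m\times n}\to[0,1]$ satisfy $\mE f(A_{1:m})\geq\eta$.
\begin{enumerate}
\item[(a)] Every invariant set $B$ of probability $\delta$ satisfies $\mE[f(A_{1:m})\1_B(A)]\geq t\delta$.
\item[(b)] With probability at least $1-\delta$ over $A$, one has $\mE_Uf(UA)\geq t$.
\item[(c)] Suppose that a randomized procedure succeeds with probability at least $\eta$ on an $m\times n$ Gaussian matrix. Run it independently on $U_1A,\dots,U_RA$, where the $U_i$ are independent copies of $U$. Then all $R$ runs fail with probability at most $\delta+e^{-Rt}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is (\ref{eq:final}). For (b), consider the invariant set $B=\{A:\mE_Uf(UA)<t\}$, and suppose that its probability $\delta'$ exceeds $\delta$. The invariance of $B$ and of the Gaussian measure gives
\[
\mE[f(A_{1:m})\1_B(A)]=\mE[f(UA)\1_B(A)]<t\delta'.
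\]
This contradicts (a) with $\delta'$ in place of $\delta$, because (\ref{eq:t}) is nondecreasing in $\delta$. For (c), apply (b) to the conditional success probability of the procedure, and note that the runs are independent given $A$.
\end{proof}

The exponents in (a) cannot be improved. Write $\rho^2=m/M$, $\eta=e^{-a^2/2}$, and $\delta=e^{-b^2/2}$ with $a=q\rho b$. The bound becomes
\[
\tfrac12\exp\left(-\frac{a^2+2\rho ab+b^2}{2(1-\rho^2)}\right).
\]
Take $n=1$ and the events $\|A_{1:m}\|_2^2\geq m+a\sqrt{2m}$ and $\|A\|_2^2\leq M-b\sqrt{2M}$. As $M\to\infty$, they turn into opposite tails of two standard normal variables with correlation $\rho$. For large $a$ and $b$, these tails and their intersection have the exponents above to leading order.

\subsection{Asymptotics}
\label{sec:asym}

The first consequence concerns the probability of exact recovery.

\begin{theorem}[Efficient recovery has a sharp transition]
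\label{thm:amp}
Fix $b,\epsilon>0$. Let $n$ be large and $m\geq\max\{2k,(\log n)^{41}\}$. From any decoder that uses $m$ Gaussian equations one can build a decoder that uses $\lceil(1+\epsilon)m\rceil$ Gaussian equations, $n^{O(1)}$ calls to the first decoder, and polynomial additional time, with the following property. Every $k$-sparse $\x$ that the first decoder recovers with probability at least $n^{-b}$ is recovered by the second with probability at least $1-2n^{-b}$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:mix}(c) with $M=\lceil(1+\epsilon)m\rceil$, $\eta=\delta=n^{-b}$, and $q=1$. Here $\Delta\leq1+1/\epsilon$, so $t\geq\frac12n^{-4b(1+1/\epsilon)}$. Take $R=\lceil b\log(n)/t\rceil$ mixtures, and return any $k$-sparse output that satisfies all $M$ equations. Almost surely every $2k$ columns of $A$ are independent, so such an output equals $\x$.
\end{proof}

Thus, for any class of signals, efficient recovery with inverse polynomial probability and efficient recovery with probability tending to one have the same threshold. This includes the linear regime $k=\beta n$, $m=\alpha n$, with $\alpha\geq2\beta$.

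From here on, except in Theorem \ref{thm:aon}, we assume that
\begin{equation}
L\to\infty,\qquad k\geq L^{40}. \label{eq:regime}
\end{equation}
The parameters $c,\gamma,\lambda,\theta,\epsilon$ and their variants are fixed, and implied constants may depend on them. All estimates are uniform in $\x$ and in the pairs $(k,n)$ with $k\geq L^{40}$. They therefore apply also to $k=\beta n$ with a small fixed $\beta$.

The next lemma will be used with and without noise. Let $\y=A\x+\sigma\w$, where $\sigma\geq0$ and $\w$ is an independent standard normal vector, and put $v=k+\sigma^2$.

\begin{lemma}
\label{lem:cover}
Consider a support estimator that uses $m=\lceil cvL\rceil$ equations and returns at most $ne^{-\lambda L}$ locations. Let
\begin{equation}
c_1>c,\qquad \lambda_1>1-\lambda+\frac{\gamma c_1}{c_1-c}. \label{eq:lambda1}
\end{equation}
Let $K$ be the union of its outputs on $R=\lfloor e^{(\lambda_1-1+\lambda)L}\rfloor$ independent mixtures of one system with $\lceil c_1vL\rceil$ equations. Then $|K|\leq ke^{\lambda_1L}$. Moreover, $P(i\notin K)=o(1)$ uniformly over the locations $i$ with $P(i\in\kappa)\geq e^{-\gamma L}$.
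\end{lemma}
\begin{proof}
The bound on $|K|$ follows from $n=ke^L$. A mixture is a function of $U[A\ \w]$, so Theorem \ref{thm:mix}(c) applies to the Gaussian matrix $[A\ \w]$, with success meaning $i\in\kappa$. Take $\eta=e^{-\gamma L}$, $\delta=1/L$, and $q=\sqrt L$. The number of equations is at least $c_1L^{41}$, and $\Delta\to c_1/(c_1-c)$, so (\ref{eq:range}) holds. We get
\[
\log(1/t)=\Big(\frac{\gamma c_1}{c_1-c}+o(1)\Big)L.
\]
By (\ref{eq:lambda1}), $Rt\to\infty$.
\end{proof}

\section{From partial to exact recovery}
\label{sec:exact}

In this section $\sigma=0$. The set $K$ of Lemma \ref{lem:cover} can be much too large for (\ref{eq:hp}), and it depends on the equations that produced it. We next describe a decoder that uses $K$ without discarding those equations.

\subsection{Thresholding at two levels}
\label{sec:iht}

Let $A$ be an $M\times n$ Gaussian matrix. Let $A_2$ consist of its last $M_2$ rows, and put $\y_2=A_2\x$. Both $M$ and $M_2$ are of order $kL$. Let $K$ be a random set with $|K|\leq ke^{\lambda_1L}$, where $\lambda_1>0$. We assume that $K$ is independent of $A_2$, but it may depend on the other rows in any way.

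Locations in $K$ are examined with $A_2$ only, and all other locations with the whole of $A$. Fix $\epsilon\in(0,1/4)$. Given $\z\in\mR^n$ and a radius $r>0$, set
\begin{equation}
\tilde\z_i=\z_i+\begin{cases}\big(A_2^T(\y_2-A_2\z)\big)_i/M_2, & i\in K,\\ \big(A^T(\y-A\z)\big)_i/M, & i\notin K,\end{cases}
\qquad
\tau_i=(1+\epsilon)\begin{cases}\sqrt{2\lambda_1L/M_2}, & i\in K,\\ \sqrt{2L/M}, & i\notin K.\end{cases} \label{eq:iter}
\end{equation}
The next iterate $\z^+$ has entries $\z^+_i=\tilde\z_i$ if $|\tilde\z_i|>\tau_ir$, and $\z_i^+=0$ otherwise. We start from $\z^{(0)}=0$ and $r_0=2\|\y\|_2/\sqrt M$, and we compute $\z^{(j+1)}$ from $\z^{(j)}$ with the radius $r_j=(1-\epsilon)^jr_0$. Every $\tau_i$ is of order $k^{-1/2}$.

\subsubsection{Two estimates for the matrices}

Let $(G,N,J,\lambda')$ stand for either $(A_2,M_2,K,\lambda_1)$ or $(A,M,\{1,\dots,n\},1)$. In both cases $J$ is independent of $G$, so we may treat it as fixed, and $|J|\leq ke^{\lambda'L}$. Put $\Gamma=G^TG/N-I$ and $s=\lceil k/\sqrt L\rceil$.

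For $d\leq N$, the singular values of an $N\times d$ Gaussian matrix lie within $\sqrt d+a$ of $\sqrt N$ with probability at least $1-2e^{-a^2/2}$ \cite{DS}. There are at most $\exp(O(k\sqrt L))$ sets of $2s$ locations. A union bound with $a$ of order $\sqrt kL^{1/4}$ shows that, with probability $1-o(1)$,
\begin{equation}
\|\Gamma_{S\cup T,S\cup T}\|_{\rm op}=O(L^{-1/4})\qquad\mbox{for all $T$ with }|T|\leq2s. \label{eq:rip}
\end{equation}

The second estimate describes the action of $\Gamma$ outside $S$. Let the columns of $V$ be an orthonormal basis of the range of $G_S$, chosen as a function of $G_S$. Then $W=G_{J\setminus S}^TV$ is a Gaussian matrix with $k$ columns. Put $a=\sqrt{2\lambda'L}$. The largest Euclidean distance from a point $W\xi$ with $\|\xi\|_2=1$ to the cube $[-a,a]^{J\setminus S}$ equals
\[
F(W)=\max_{\|\xi\|_2=1,\ \|\bv\|_2\leq1}\big(\bv^TW\xi-a\|\bv\|_1\big).
\]
For two such pairs $(\xi,\bv)$ and $(\xi',\bv')$,
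\[
\|\bv\xi^T-\bv'\xi'^T\|_F^2=\|\bv-\bv'\|_2^2+(\bv^T\bv')\|\xi-\xi'\|_2^2\leq\|\bv-\bv'\|_2^2+\|\xi-\xi'\|_2^2.
\]
The Sudakov--Fernique inequality \cite{AT} says that, of two Gaussian processes with equal means, the one with larger mean square increments has the larger expected maximum. We compare with $\g^T\xi+\g'^T\bv-a\|\bv\|_1$, where $\g,\g'$ are independent standard normal vectors. For a standard normal $Z$ one has $\mE(|Z|-a)_+^2\leq e^{-a^2/2}$, so
\[
\mE F(W)\leq\sqrt k+\big(|J|e^{-a^2/2}\big)^{1/2}\leq2\sqrt k.
\]
The function $F$ is $1$-Lipschitz in the Frobenius norm. By Gaussian concentration, $F(W)\leq3\sqrt k$ with probability at least $1-e^{-k/2}$.

If $\bu$ is supported on $S$, then $(\Gamma\bu)_{J\setminus S}=N^{-1}\|G\bu\|_2W\xi$ for some unit vector $\xi$. By (\ref{eq:rip}), $\|G\bu\|_2\leq(1+\epsilon/2)\sqrt N\|\bu\|_2$. Hence, with probability $1-o(1)$, every $\bu$ supported on $S$ admits a decomposition
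\begin{equation}
(\Gamma\bu)_{J\setminus S}=\bb+\bd,\qquad\|\bb\|_\infty\leq(1+\epsilon/2)\sqrt{2\lambda'L/N}\,\|\bu\|_2,\qquad\|\bd\|_2=O(L^{-1/2})\|\bu\|_2. \label{eq:split}
\end{equation}

\subsubsection{One iteration}

Assume (\ref{eq:rip}) and (\ref{eq:split}) for both choices of $G$. Call $\z$ \emph{$r$-close} if
\[
\|\x-\z\|_2\leq r,\qquad|\supp(\z)\setminus S|\leq s,\qquad\|\z_{S^c}\|_2\leq L^{-1/5}r.
\]
Let $\z$ be $r$-close, and put $\bu=\x-\z$. Let $\tilde\Gamma$ have the rows of $A_2^TA_2/M_2-I$ on $K$ and the rows of $A^TA/M-I$ off $K$. Then $\tilde\Gamma$ also satisfies (\ref{eq:rip}), and (\ref{eq:iter}) reads $\tilde\z=\x+\tilde\Gamma\bu$.

We first look outside $S$. Write $\bu=\bu_S-\z_{S^c}$, with both parts extended by zeros. By (\ref{eq:split}), for $i\notin S$,
\[
\tilde\z_i=\bb_i+\bd_i-(\tilde\Gamma\z_{S^c})_i,\qquad|\bb_i|\leq(1-\epsilon/4)\tau_ir,\qquad\|\bd\|_2=O(L^{-1/2})r.
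\]
For any $T\subset S^c$ with $|T|\leq s$, (\ref{eq:rip}) then gives
\begin{equation}
\|(\tilde\z-\bb)_T\|_2=O(L^{-1/2})r+O(L^{-1/4})L^{-1/5}r=O(L^{-9/20})r. \label{eq:off}
\end{equation}
A location $i\notin S$ that passes its threshold has $|\tilde\z_i-\bb_i|\geq\epsilon\tau_ir/4$. If $T$ consisted of $s$ such locations, the left side of (\ref{eq:off}) would be at least of order $r\sqrt{s/k}\geq rL^{-1/4}$. This is impossible for large $L$. So fewer than $s$ locations outside $S$ pass. Applying (\ref{eq:off}) to them, we find
\begin{equation}
\|\z^+_{S^c}\|_2\leq r\sqrt s\,\max_i\tau_i+O(L^{-9/20})r=O(L^{-1/4})r. \label{eq:offnew}
\end{equation}

Now let $i\in S$. If $i$ passes, its error is $|(\tilde\Gamma\bu)_i|$. If it does not, its error is $|\x_i|$, and $|\x_i|\leq\tau_ir+|(\tilde\Gamma\bu)_i|$. In both cases
\begin{equation}
|\x_i-\z_i^+|\leq\min\{|\x_i|,\tau_ir\}+|(\tilde\Gamma\bu)_i|. \label{eq:on}
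\end{equation}

\begin{lemma}
\label{lem:step}
With probability $1-o(1)$ the following hold. The vector $0$ is $r_0$-close, and $r_0\leq3\|\x\|_2$. For every $r>0$ and every $r$-close $\z$, the vector $\z^+$ is $(1-\epsilon)r$-close, provided that
\begin{equation}
\sum_{i\in S}\min\{\x_i^2,\tau_i^2r^2\}\leq(1-2\epsilon)^2r^2. \label{eq:contract}
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq:rip}), $r_0=(2+o(1))\|\x\|_2$ and $\|(\tilde\Gamma\bu)_S\|_2=O(L^{-1/4})r$. Together with (\ref{eq:offnew}), (\ref{eq:on}), and (\ref{eq:contract}), this gives $\|\x-\z^+\|_2\leq(1-2\epsilon+o(1))r$. The two conditions on $\z^+_{S^c}$ follow from (\ref{eq:offnew}) and the count preceding it.
\end{proof}

\subsection{Counting the equations}
\label{sec:count}

Suppose that an estimator has profile $(c,\gamma,\lambda,\theta)$ at $\x$, and that $M=\lceil CkL\rceil$ equations are available. We spend the first $\lceil c_1kL\rceil$ of them on the set $K$ of Lemma \ref{lem:cover}, and let $A_2$ consist of the remaining rows. By Markov's inequality, $|K\cap S|\geq(\theta-o(1))k$ with probability $1-o(1)$. If the threshold on $K$ in (\ref{eq:iter}) is not the smaller of the two, we replace $K$ by the empty set. In either case
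\begin{equation}
\sum_{i\in S}\tau_i^2\leq(1+\epsilon)^2\,\Omega+o(1),\qquad\mbox{where}\quad\Omega=\frac{2\theta\lambda_1}{C-c_1}+\frac{2(1-\theta)}{C}. \label{eq:Omega}
\end{equation}

Assume for the moment that $\Omega<1$. For small $\epsilon$, condition (\ref{eq:contract}) then holds at every radius, so each $\z^{(j)}$ is $r_j$-close. In particular, $\z^{(j)}$ has at most $2k$ nonzero entries. Its support contains $S$ as soon as $r_j<x_{\min}$, where $x_{\min}=\min_{i\in S}|\x_i|$. After each iteration we check whether $A\z=\y$ has a solution supported on $\supp(\z^{(j)})$, and if so we return it. Almost surely every $3k$ columns of $A$ are independent, so the returned vector is $\x$.

It remains to choose $c_1$ and $\lambda_1$. Let $C>2(1-\theta)$, and put
\begin{equation}
\chi=\frac{\theta C}{C-2(1-\theta)}. \label{eq:chi}
\end{equation}
The conditions $c_1<C$ and $\Omega<1$ together amount to $C>c_1+2\chi\lambda_1$. In view of (\ref{eq:lambda1}), we need $C$ to exceed
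\[
c_1+2\chi\Big(1-\lambda+\frac{\gamma c_1}{c_1-c}\Big)=c+2\chi\gamma+2\chi(1-\lambda)+(c_1-c)+\frac{2\chi\gamma c}{c_1-c}.
\]
The best choice is $c_1=c+\sqrt{2\chi\gamma c}$, and it gives the main theorem.

\begin{theorem}[Partial support recovery implies exact recovery]
\label{thm:main}
Assume (\ref{eq:regime}). Fix $c,\gamma>0$ and $\lambda,\theta\in(0,1]$. Let $C>2(1-\theta)$ satisfy
\begin{equation}
C>\big(\sqrt c+\sqrt{2\chi\gamma}\big)^2+2\chi(1-\lambda), \label{eq:main}
\end{equation}
with $\chi$ as in (\ref{eq:chi}). From any support estimator one can build a decoder that uses $\lceil CkL\rceil$ Gaussian equations and has the following property. Each $\x$ at which the estimator has profile $(c,\gamma,\lambda,\theta)$ is recovered exactly with probability $1-o(1)$. This takes $(n/k)^{O(1)}$ calls to the estimator, and additional time polynomial in $n$ and $\log(\|\x\|_2/x_{\min})$.
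\end{theorem}
\begin{proof}
Take $c_1=c+\sqrt{2\chi\gamma c}$. By (\ref{eq:main}), some $\lambda_1$ satisfies both (\ref{eq:lambda1}) and $C>c_1+2\chi\lambda_1$. Then $\Omega<1$, and we fix $\epsilon$ with $(1+\epsilon)^2\Omega<(1-2\epsilon)^2$. With probability $1-o(1)$, the decoder described above returns $\x$ after $O(\log(3\|\x\|_2/x_{\min}))$ iterations.
\end{proof}

For $\theta=1$ we have $\chi=1$. With $\eta=e^{-\gamma L}$ and $\ell=ne^{-\lambda L}$, the right side of (\ref{eq:main}) times $kL$ is then the expression in the abstract. The theorem also covers the setting of \cite{StoTow,StoFin}, where only the size of the overlap is prescribed.

\begin{corollary}
\label{cor:overlap}
Fix $c>0$, $\eta\in(0,1]$, and $C>\max\{c,\,2(1-\eta)\}$. Suppose that an estimator uses $\lceil ckL\rceil$ equations and returns at most $k$ locations. Then the conclusion of Theorem \ref{thm:main} holds for each $\x$ at which $\mE|\kappa\cap S|\geq\eta k$.
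\end{corollary}
\begin{proof}
At least $(\eta-e^{-\gamma L})k$ locations in $S$ have $P(i\in\kappa)\geq e^{-\gamma L}$. So for every $\gamma>0$ and $0<\theta<\eta$, the estimator has profile $(c,\gamma,1,\theta)$ when $L$ is large. Choose $\theta$ with $C>2(1-\theta)$, and then choose $\gamma$ so small that (\ref{eq:main}) holds.
\end{proof}

The number $2(1-\eta)$ is the constant of the hidden partial $\ell_1$ when $\kappa$ is independent of $A$ and costs nothing. Running (\ref{eq:hp}) on new equations would give the sum $c+2(1-\eta)$. The corollary replaces the sum by the maximum.

\subsection{The boundary}
\label{sec:boundary}

Fix a sequence $k=k(n)$ that satisfies (\ref{eq:regime}). To measure running time in terms of $n$ alone, let $\mathcal X$ be the set of vectors with $k$ nonzero entries and $\|\x\|_2\leq2^nx_{\min}$. The amplitudes are otherwise arbitrary real numbers.

Call $(c,\gamma,\lambda)$ \emph{attainable} if, for some $\theta>0$, a polynomial time estimator has profile $(c,\gamma,\lambda,\theta)$ at every $\x\in\mathcal X$ for all large $n$. Say that \emph{the $\ell_1$ can be outperformed} if, for some $C<2$, a polynomial time decoder recovers each $\x\in\mathcal X$ from $\lceil CkL\rceil$ Gaussian equations with probability $1-o(1)$, uniformly in $\x$.

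We first build an estimator for any triple with $\sqrt c+\sqrt{2\gamma}>\sqrt{2\lambda}$. Plain thresholding is not enough, because a few very large entries can mask the others. We therefore remove those entries first. Choose $0<\epsilon<\min\{1/8,c/2\}$ such that
\begin{equation}
\Big(\sqrt{2\lambda}-(1-4\epsilon)\sqrt{c-2\epsilon}\Big)_+^2<2\gamma. \label{eq:epschoice}
\end{equation}
Put $\theta=\epsilon^3/8$, and let $x_*$ be the $\lceil\theta k\rceil$-th largest magnitude in $\x$. Divide the $\lceil ckL\rceil$ equations into three groups, of sizes $\lceil\epsilon kL\rceil$, $k$, and $N=(c-\epsilon-o(1))kL$.

\emph{First group.} Run the iteration of Section \ref{sec:iht} with $K=\emptyset$. Here $\tau_i^2\leq8/(\epsilon k)$, and at most $\theta k$ magnitudes exceed $x_*$. The left side of (\ref{eq:contract}) is therefore at most $kx_*^2+\epsilon^2r^2$. So (\ref{eq:contract}) holds as long as $\sqrt kx_*\leq(1-3\epsilon)r$. Consider the first $j$ at which this inequality fails for $r_j$. On the event of Lemma \ref{lem:step}, $\z^{(j)}$ has at most $2k$ nonzero entries and error at most $\sqrt kx_*/(1-3\epsilon)$. Since $\x\in\mathcal X$, we have $j\leq\lceil2n/\epsilon\rceil$, and we run the iteration for that many steps.

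\emph{Second group.} Among the iterates with at most $2k$ nonzero entries, let $\z$ be one with the smallest residual on the second group. By (\ref{eq:regime}), $k/\log n\to\infty$. Hence, with probability $1-o(1)$, these $k$ rows, divided by $\sqrt k$, preserve the norms of all $O(n)$ vectors $\x-\z^{(j)}$ up to a factor $1+o(1)$. It follows that, with probability $1-o(1)$, the error $\bu=\x-\z$ satisfies
\begin{equation}
\|\bu\|_2\leq\sqrt kx_*/(1-4\epsilon). \label{eq:strip}
\end{equation}
We condition on the first two groups and assume (\ref{eq:strip}).

\emph{Third group.} Let $G$ be its matrix, with columns $\g_i$, and let $\be=G\bu$ be the observed residual. Form the list
\[
\supp(\z)\cup\big\{i:\ |\g_i^T\be|>\sqrt{2\lambda L}\,\|\be\|_2\big\}.
\]
Let $\ell=\lfloor ne^{-\lambda L}\rfloor$, which is at least $k$. Return the list if it has at most $\ell$ elements, and otherwise return a uniformly random subset of size $\ell$.

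The set $S\cup\supp(\z)$ has at most $3k$ elements. Given the columns in this set, each other location is listed with probability at most $e^{-\lambda L}$. By Markov's inequality, the list has at most $3k+4\ell\leq7\ell$ elements with conditional probability at least $1/2$. A listed element of $S$ is therefore returned with conditional probability at least $1/14$.

Finally, let $|\x_i|\geq x_*$. If $\z_i\neq0$, then $i$ is listed. Otherwise $\bu_i=\x_i$, and (\ref{eq:strip}) gives $\varrho:=|\bu_i|/\|\bu\|_2\geq(1-4\epsilon)/\sqrt k$. Up to sign, $\g_i^T\be/\|\be\|_2$ has the law of
\begin{equation}
\varrho Y+\sqrt{1-\varrho^2}\,Z, \label{eq:corr}
\end{equation}
where $Y$ is the norm of a standard normal vector in $\mR^N$ and $Z$ is an independent standard normal variable. With probability $1-o(1)$ we have $Y^2\geq(c-2\epsilon)kL$. If $\varrho\geq k^{-1/4}$, then $Z\geq0$ is enough for $i$ to be listed. If $\varrho<k^{-1/4}$, then $\sqrt{1-\varrho^2}=1-o(1)$. The Gaussian tail and (\ref{eq:epschoice}) then show that $i$ is listed with probability at least $e^{-\gamma'L}$, for some fixed $\gamma'<\gamma$. In all cases $P(i\in\kappa)\geq e^{-\gamma L}$ for large $n$, and there are at least $\theta k$ such locations $i$.

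\begin{theorem}[The partial support recovery needed to outperform the $\ell_1$]
\label{thm:equiv}
Assume (\ref{eq:regime}), and consider triples with $c,\gamma>0$ and $\lambda\in(0,1]$.
\begin{enumerate}
\item[(a)] Every triple with $\sqrt c+\sqrt{2\gamma}>\sqrt{2\lambda}$ is attainable.
\item[(b)] The $\ell_1$ can be outperformed if and only if some triple with $\sqrt c+\sqrt{2\gamma}<\sqrt{2\lambda}$ is attainable.
\end{enumerate}
\end{theorem}
\begin{proof}
The construction above proves (a). For (b), suppose that a triple with $\sqrt c+\sqrt{2\gamma}<\sqrt{2\lambda}$ is attainable with some $\theta>0$. At $C=2$ we have $\chi=1$ and $C>2(1-\theta)$, and (\ref{eq:main}) holds. By continuity, both inequalities hold for some $C<2$, and Theorem \ref{thm:main} gives the required decoder.

Conversely, take a decoder with $C<2$. Return the support of its output if the output is $k$-sparse, and the empty set otherwise. This estimator has profile $(C,\gamma,1,1)$ for every $\gamma>0$ and all large $n$. For small $\gamma$ we have $\sqrt C+\sqrt{2\gamma}<\sqrt2$.
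\end{proof}

\section{Noisy systems}
\label{sec:noise}

We now turn to the sparse regression model of \cite{GZ,RXZ}. The vector $\x$ is uniform among the vectors in $\{0,1\}^n$ with $k$ ones, and $\y=A\x+\sigma\w$ with $\sigma>0$. As before, $v=k+\sigma^2$.

In this model the average overlap is all that matters. We may permute the columns at random before calling an estimator, and undo the permutation afterwards. For every fixed $\x$ and every $i\in S$, the modified estimator then returns $i$ with probability $\mE|\kappa\cap S|/k$, where the expectation refers to the original estimator and includes the choice of $\x$. We always make this modification.

\subsection{Finite dimensional analysis}

Let $\eta,\epsilon\in(0,1)$, and suppose that an estimator $\hat\x$ uses $m$ equations and satisfies $\mE\|\hat\x-\x\|_2^2\leq(1-\eta)k$. Projecting onto a convex set that contains $\x$ does not increase the error. So we may clip $\hat\x$ to $[0,1]^n$ and then project it onto the ball of radius $\sqrt k$. Expanding the square gives $\mE\,\hat\x^T\x\geq\eta k/2$. The set $\kappa=\{i:\hat\x_i\geq\eta/4\}$ thus satisfies
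\[
|\kappa|\leq16k/\eta^2,\qquad\mE|\kappa\cap S|\geq\eta k/4.
\]

We apply Theorem \ref{thm:mix}(c) to $[A\ \w]$ with $M=\lceil(1+\epsilon)m\rceil$, $q=1$, $\delta=\epsilon/4$, and $\eta/4$ in place of $\eta$. Its hypotheses hold once $m$ exceeds a constant depending on $\eta$ and $\epsilon$. This can be arranged by adding equations that the estimator ignores. After $R=R(\eta,\epsilon)$ mixtures, the union $K$ of the outputs satisfies
\begin{equation}
|K|\leq16Rk/\eta^2,\qquad\mE|S\setminus K|\leq\epsilon k/2. \label{eq:Knoise}
\end{equation}

Take $N$ new equations, with columns $\g_i$ and right side $\y'$. The statistic $\g_i^T\y'/N$ has mean $\x_i$ and variance $(v+\x_i)/N\leq2v/N$. Let $\hat S$ consist of the $i\in K$ for which it exceeds $1/2$. By Chebyshev's inequality, each $i\in K$ is misclassified with probability at most $8v/N$.

\begin{theorem}[All-or-nothing for efficient estimators]
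\label{thm:aon}
For all $\eta,\epsilon\in(0,1)$ there is a constant $C_0$ such that the following holds for all $k,m,n,\sigma$. Suppose that an estimator achieves $\mE\|\hat\x-\x\|_2^2\leq(1-\eta)k$ from $m$ equations. Then at most $C_0$ calls to it, and additional time polynomial in the size of the system, achieve mean squared error at most $\epsilon k$ from at most
\[
(1+\epsilon)m+C_0(k+\sigma^2)
\]
equations.
\end{theorem}
\begin{proof}
Choose $N=\lceil256Rv/(\epsilon\eta^2)\rceil$ and return the indicator vector of $\hat S$. By (\ref{eq:Knoise}), its mean squared error is $\mE|\hat S\triangle S|\leq\epsilon k/2+\epsilon k/2$.
\end{proof}

The additive term is negligible when $L\to\infty$ and $\log(1+k/\sigma^2)=o(L)$. To see this, suppose that $M$ equations give $\mE|\hat S\triangle S|\leq\epsilon k$. The entropy of $S$ is at least $kL$, and its conditional entropy given $\hat S$ is at most $\epsilon k(L+\log(e/\epsilon))$. Each equation carries at most $\frac12\log(1+k/\sigma^2)$ nats about $S$. Hence
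\begin{equation}
M\geq\frac{2(1-\epsilon-o(1))\,kL}{\log(1+k/\sigma^2)}. \label{eq:info}
\end{equation}
Since $v\log(1+k/\sigma^2)\leq k\log(1+k/\sigma^2)+k=o(kL)$, we get $v=o(M)$. Applied to the estimator of Theorem \ref{thm:aon}, this shows that $v=o(m)$. So once an efficient estimator improves on the trivial error $k$ by a constant factor, an arbitrarily small proportion of further equations brings the error down to an arbitrarily small multiple of $k$.

\subsection{Asymptotics}

The formula of Theorem \ref{thm:main} carries over, with $v$ in place of $k$.

\begin{theorem}[Partial support recovery with noise]
\label{thm:noise}
Assume (\ref{eq:regime}). Suppose that an estimator uses $\lceil cvL\rceil$ equations, returns at most $ne^{-\lambda L}$ locations, and satisfies $\mE|\kappa\cap S|\geq ke^{-\gamma L}$. Let
\begin{equation}
C>(\sqrt c+\sqrt{2\gamma})^2+2(1-\lambda). \label{eq:noisemain}
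\end{equation}
Then $\lceil CvL\rceil$ equations, $(n/k)^{O(1)}$ calls to the estimator, and additional time polynomial in the size of the system give a set $\hat S$ with $\mE|\hat S\triangle S|=o(k)$.
\end{theorem}
\begin{proof}
As in Section \ref{sec:count} with $\chi=1$, choose $c_1$ and $\lambda_1$ that satisfy (\ref{eq:lambda1}) and $C-c_1>2\lambda_1$. Fix $\lambda_2$ with $\lambda_1<\lambda_2<(C-c_1)/2$. Lemma \ref{lem:cover} gives a set $K$ with $|K|\leq ke^{\lambda_1L}$ and $\mE|S\setminus K|=o(k)$. Let the remaining equations have columns $\g_i$ and right side $\y'$, and put
\[
\hat S=\big\{i\in K:\ \g_i^T\y'>\sqrt{2\lambda_2L}\,\|\y'\|_2\big\}.
\]
For $i\notin S$, the ratio $\g_i^T\y'/\|\y'\|_2$ is standard normal. So $\mE|\hat S\setminus S|\leq ke^{(\lambda_1-\lambda_2)L}=o(k)$. For $i\in S$, the ratio has the law (\ref{eq:corr}) with $\varrho=v^{-1/2}$ and $N=(C-c_1+o(1))vL$. It therefore exceeds $\sqrt{2\lambda_2L}$ with probability $1-o(1)$.
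\end{proof}

Here the formula is tight along the whole surface (\ref{eq:surface}), with no computational assumption. The argument for the third group in Section \ref{sec:boundary}, with $\z=0$, $\be=\y$, and $\varrho=v^{-1/2}$, shows that plain thresholding meets the hypotheses of Theorem \ref{thm:noise} whenever $\sqrt c+\sqrt{2\gamma}>\sqrt{2\lambda}$. On the surface, the right side of (\ref{eq:noisemain}) equals $2$. If $\sigma^2/k\to\infty$, then (\ref{eq:info}) rules out every $C<2$. Hence the right side of (\ref{eq:noisemain}) cannot be replaced by a continuous function of $(c,\gamma,\lambda)$ that is smaller at any point of the surface.

\section{Conclusion}
\label{sec:conc}

The partial $\ell_1$ suggested that sparse recovery could be reduced to finding a part of the support. We have shown that such a reduction exists for every support estimator, even one that depends on the matrix in an arbitrary way and finds only a vanishing fraction of the support. To leading order, the $\ell_1$ can be outperformed exactly when correlation thresholding can be outperformed at a single sample size and a single list size. The same mixing inequality shows that efficient recovery has a sharp transition, both in its success probability and, for noisy binary signals, in its error.

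The inequality is proved for events of probability at least $\exp(-M^{1/40})$, and we did not optimize this exponent. An extension to probabilities $e^{-o(M)}$ would relax the condition $k\geq L^{40}$, and it would carry Theorem \ref{thm:amp} over to subexponential time.

\end{document}
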